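# A short proof of the limit theorems of high-dimensional wavelet eigenanalysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the two limit theorems of Abry, Boniece, Didier and Wendt on wavelet random matrices. For an $r$-variate fractional signal observed in high-dimensional noise, these theorems give the limits of the $r$ largest rescaled eigenvalues, the boundedness of the others, and the joint asymptotic normality of the $r$ largest log-eigenvalues. The proof has two steps. First, the triangle inequality removes the noise. Second, a congruence writes each rescaled eigenvalue of the signal as a fixed function of two convergent $r\times r$ matrices. The theorems then follow from the continuity and the differentiability of this function. No eigenvector has to be tracked, and repeated scaling exponents need no separate treatment.

## 1 Introduction

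A *wavelet transform* is a linear filter that splits a time series into components indexed by dyadic scales. Let $D(a2^j,k)\in\mathbb R^p$ be the wavelet coefficient of a $p$-variate process $Y$ at scale $a2^j$ and shift $k$. A sample of size $n$ yields the *wavelet random matrix*

$$
\mathbf W(a2^j)=\frac1{n_{a,j}}\sum_{k=1}^{n_{a,j}}D(a2^j,k)D(a2^j,k)^*,\qquad n_{a,j}=\frac{n}{a2^j}. \tag{1.1}
$$

Abry, Boniece, Didier and Wendt (2024), hereinafter ABDW, study (1.1) for measurements

$$
Y(t)=\mathbf P X(t)+Z(t). \tag{1.2}
$$

In (1.2), $X$ is a fractional process of fixed dimension $r$ with scaling exponents $h_1\le\dots\le h_r$, the matrix $\mathbf P$ is deterministic, and $Z$ is noise. They let $n$, $a$ and possibly $p$ grow together. They prove that the top $r$ eigenvalues of (1.1) are asymptotic to constant multiples of $a^{2h_q+1}$, $q=1,\dots,r$, and that their logarithms have Gaussian fluctuations when these asymptotic values are distinct.

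The difficulty is that the eigenvalues grow at different rates. After division by $a^{2h_q+1}$, the signal term in (1.1) still diverges if $h_q<h_r$, and the signal–noise cross terms may diverge as well.

For noiseless bivariate measurements, Abry and Didier (2018a) work with closed formulas. For general fixed dimension, Abry and Didier (2018b) control the angles between the eigenvectors and the directions of faster growth. ABDW carry this method to high dimensions. They obtain the limits by a squeeze argument along random subsequences, with an induction over eigenspaces. For the fluctuations, they prove the convergence of projected eigenvectors and of rescaled angles, and then use three mean value expansions. Altogether, this takes two propositions, a corollary and eleven lemmas. Later work builds on that argument (Abry et al. (2022)) or adapts it (Lucas et al. (2023)), and we know of no simpler proof in the literature.

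In this paper, we replace it by two observations.

**(a)** The *square roots* of the eigenvalues of (1.1) are singular values of the matrix of wavelet coefficients, in which the noise is additive. The noise therefore moves them by $O_{\mathbb P}(1)$. This is negligible for both theorems, and cross terms never appear.

**(b)** Let $\mathbf M$ be the rescaled $r\times r$ signal matrix. Although $\mathbf M$ may diverge, the *pair* $(\mathbf M,\mathbf I)$ is congruent to a convergent pair whose limit has a positive definite sum. Ordinary perturbation theory applies at that limit.

The tools are classical. Observation (a) is Weyl's inequality for singular values (Horn and Johnson (2013), Section 7.3). Observation (b) uses definite matrix pairs (Stewart (1979)), and the blockwise rescaling of a determinantal equation is an old device in multivariate statistics (Anderson (1951)). The last step is the delta method with a moving center (van der Vaart (1998), Chapter 3).

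The leading-order behavior of the eigenvalues of deterministic, diagonally scaled matrices is also known (Akian et al. (2004); Usevich and Barthelmé (2024), Theorem 3.2). The latter work is the closest to (b). It isolates the eigenvalues of a given order by means of the regularized inverse $\mathbf M(\mathbf M+\mathbf I)^{-1}$, and the numbers $\rho_\ell$ used below are the eigenvalues of that matrix. What we add is an exact representation that stays smooth in the data up to the limit, so that it gives the fluctuations together with the limits.

The remaining sections are arranged as follows. Section 2 contains the assumptions, Section 3 the theorems, and Section 4 two examples. The complete proofs are in Section 5; they use no result of ABDW. Section 6 concludes.

## 2 Framework

### 2.1 Notation

All matrices are real, $^*$ is the transpose and $\|\cdot\|$ is the spectral norm. The eigenvalues of a symmetric matrix are listed in increasing order, $\lambda_1\le\lambda_2\le\cdots$. We use three standard facts about symmetric matrices.

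- **(F1)** The Courant–Fischer formula states that
$$\lambda_\ell(\mathbf S)=\min_{\dim\mathcal U=\ell}\ \max_{\mathbf u\in\mathcal U,\ \|\mathbf u\|=1}\mathbf u^*\mathbf S\mathbf u .$$
In particular, $\lambda_\ell$ is continuous (Horn and Johnson (2013), Chapter 4).
- **(F2)** If $\lambda_\ell(\mathbf S)$ is a simple eigenvalue, then $\lambda_\ell$ is $C^1$ near $\mathbf S$ (Magnus (1985), Theorem 1).
- **(F3)** The map $\mathbf S\mapsto\mathbf S^{-1/2}$ is $C^1$ on the positive definite matrices.

### 2.2 Measurements

In (1.2), $r$ is fixed, $p=p(n)\ge r$, and $\mathbf P=\mathbf P(n)$ is a $p\times r$ matrix. The scaling matrix of $X$ is

$$
\mathbf H=\mathbf P_H\,\mathbf h\,\mathbf P_H^{-1},\qquad \mathbf h=\operatorname{diag}(h_1,\dots,h_r),\qquad -\tfrac12<h_1\le\dots\le h_r .
$$

Write $D_X$ and $D_Z$ for the wavelet coefficients of $X$ and $Z$. The proofs use only the linearity of the transform, namely,

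$$
D=\mathbf PD_X+D_Z. \tag{2.1}
$$

For this reason, the conditions (W1–W3) that ABDW place on the wavelet are omitted from the statements.

### 2.3 Wavelet random matrices and assumptions

Fix octaves $0\le j_1<\dots<j_m$ and a dyadic scaling factor $a=a(n)$. Define $\mathbf W_X$, $\mathbf W_Z$ and $\mathbf W_{X,Z}$ as in (1.1), with summands $D_XD_X^*$, $D_ZD_Z^*$ and $D_XD_Z^*$, respectively. Set

$$
\widehat{\mathbf B}_a(2^j)=a^{-\mathbf h-\mathbf I/2}\,\mathbf P_H^{-1}\,\mathbf W_X(a2^j)\,(\mathbf P_H^*)^{-1}a^{-\mathbf h-\mathbf I/2},\qquad \mathbf B_a(2^j)=\mathbb E\widehat{\mathbf B}_a(2^j). \tag{2.2}
$$

The following are the assumptions of ABDW. In them, $j$ ranges over $j_1,\dots,j_m$ and $n\to\infty$.

**Assumption (A1).** The wavelet random matrices above are well defined a.s. and have finite means, and $\mathbb E\mathbf W_{X,Z}(a2^j)=\mathbf 0$.

**Assumption (A2).** $\|\mathbf W_Z(a2^j)\|=O_{\mathbb P}(1)$ and $\|\mathbb E\mathbf W_Z(a2^j)\|=O(1)$.

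**Assumption (A3).** The matrices $\sqrt{n_{a,j}}\,\big(\widehat{\mathbf B}_a(2^j)-\mathbf B_a(2^j)\big)$ converge in distribution, jointly in $j$, to a centered Gaussian family $(\mathbf G_j)_j$. Moreover, $\mathbf B_a(2^j)$ tends to a positive definite matrix $\mathbf B(2^j)$.

**Assumption (A4).** $a\le n/2^{j_m}$, $\ a/n+n/a^{h_1+3/2}\to0$ and $pa/n=O(1)$. In particular, $a\to\infty$ and $n_{a,j}\to\infty$.

**Assumption (A5).** In the $QR$ decomposition $\mathbf P(n)\mathbf P_H=\mathbf Q_n\mathbf R_n$, where $\mathbf Q_n^*\mathbf Q_n=\mathbf I$ and $\mathbf R_n$ is an invertible $r\times r$ matrix, $\mathbf R_n$ tends to an invertible matrix. Thus $\mathbf A_n:=\mathbf R_n^*\mathbf R_n$ tends to a positive definite matrix $\mathbf A$.

The theorems also refer to octave $0$, which need not be among $j_1,\dots,j_m$. As in ABDW, it is reached by changing the scaling factor: octave $j$ for $a$ is octave $0$ for $\widetilde a=2^ja$. By (2.2),

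$$
\widehat{\mathbf B}_{\widetilde a}(1)=2^{-j(\mathbf h+\mathbf I/2)}\,\widehat{\mathbf B}_a(2^j)\,2^{-j(\mathbf h+\mathbf I/2)}, \tag{2.3}
$$

so $\mathbf B_{\widetilde a}(1)$ has a positive definite limit $\mathbf B(1)$. We keep the convention that this limit does not depend on the scaling factor used. The convention is implicit in the notation of ABDW and in their proof of the scaling relation (3.2) below. It serves only for that relation, which can fail without it (Example 4.2).

## 3 Main results

The following are Theorems 3.1 and 3.2 of ABDW. The first describes the size of the eigenvalues.

**Theorem 3.1.** *Assume (A1–A5) and let $j\in\{j_1,\dots,j_m\}$. There are deterministic numbers $\xi_q(2^j)\in(0,\infty)$ such that*

$$
\frac{\lambda_{p-r+q}\big(\mathbf W(a2^j)\big)}{a^{2h_q+1}}\stackrel{\mathbb P}{\longrightarrow}\xi_q(2^j),\qquad q=1,\dots,r. \tag{3.1}
$$

*They obey the scaling relation*

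$$
\xi_q(2^j)=2^{j(2h_q+1)}\xi_q(1). \tag{3.2}
$$

*The other eigenvalues satisfy*

$$
0\le\lambda_1\big(\mathbf W(a2^j)\big)\le\dots\le\lambda_{p-r}\big(\mathbf W(a2^j)\big)=O_{\mathbb P}(1). \tag{3.3}
$$

The second describes their fluctuations. By (3.1), the random logarithms in it are defined with probability tending to one.

**Theorem 3.2.** *Assume (A1–A5), and suppose that*

$$
\xi_\ell(1)\ne\xi_q(1)\quad\text{whenever }\ell\ne q\text{ and }h_\ell=h_q. \tag{3.4}
$$

*Then, for some positive semidefinite $mr\times mr$ matrix $\Sigma_\lambda$,*

$$
\Big(\sqrt{n_{a,j}}\,\Big[\log\lambda_{p-r+q}\big(\mathbf W(a2^j)\big)-\log\lambda_{p-r+q}\big(\mathbb E\mathbf W(a2^j)\big)\Big]\Big)_{\substack{q=1,\dots,r\\ j=j_1,\dots,j_m}}\stackrel{d}{\longrightarrow}\mathcal N(0,\Sigma_\lambda). \tag{3.5}
$$

**Remark 3.1.** The proof identifies the limits. For a given $q$, define the coordinate projections

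$$
\mathbf J=\operatorname{diag}\big(1_{\{h_i\ge h_q\}}\big)_{i=1,\dots,r},\qquad \mathbf K=\operatorname{diag}\big(1_{\{h_i\le h_q\}}\big)_{i=1,\dots,r}. \tag{3.6}
$$

The numbers $\xi_\ell(2^j)$ with $h_\ell=h_q$ are the positive roots $\mu$ of

$$
\det\big(\mathbf J\,\mathbf B(2^j)\,\mathbf J-\mu\,\mathbf K\mathbf A^{-1}\mathbf K\big)=0. \tag{3.7}
$$

**Remark 3.2.** The proofs need less than (A1–A5).

(i) The bound $pa/n=O(1)$, which enters ABDW's proof of Theorem 3.2, is not used. It remains relevant for verifying (A2) in specific models.

(ii) The condition $n/a^{h_1+3/2}\to0$ can be weakened to $n/a^{2h_1+2}\to0$.

(iii) The condition $\mathbb E\mathbf W_{X,Z}=\mathbf 0$ is not used. ABDW already point out that it is inessential.

## 4 Examples

Classes of processes satisfying (A1–A5) can be found in Section 4 of ABDW. The two examples below illustrate the statements and play no role in the proofs.

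**Example 4.1.** Let $r=3$, $h_1<h_2<h_3$, $\mathbf A=\mathbf I$ and $\mathbf B(2^j)=(b_{i\ell})$. For $q=2$, equation (3.7) reads

$$
\det\begin{pmatrix}-\mu&0&0\\0&b_{22}-\mu&b_{23}\\0&b_{23}&b_{33}\end{pmatrix}=0 .
$$

Hence $\xi_2(2^j)=b_{22}-b_{23}^2/b_{33}$, which is the value found by ABDW in this case.

**Example 4.2.** This example explains the convention that follows (2.3). Take $p=r=1$, $\mathbf P=\mathbf P_H=1$, $Z=0$ and $h_1=-1/4$. Let $w_{l,k}\in\ell^2(\mathbb Z)$, $l\ge1$, $k\in\mathbb Z$, be the orthonormal filters of a bounded, compactly supported wavelet. For i.i.d. standard normal variables $\varepsilon_{l,k}$, set

$$
X(t)=\sum_{l,k}\big(c_l2^{l/2}\big)^{1/2}\varepsilon_{l,k}\,w_{l,k}(t),\qquad c_l=\begin{cases}1,&l\text{ even},\\2,&l\text{ odd}.\end{cases}
$$

The series converges in $L^2$ because $\sum_kw_{l,k}(t)^2=O(2^{-l})$. The coefficients $D_X(2^l,k)$ are independent, with variance $c_l2^{l/2}$.

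If $a(n)$ is a power of $4$ of order $n^{9/10}$, then the conditions listed in (A1–A5) hold at octaves $0$ and $1$. The limits (3.1) are $1$ and $2^{3/2}$, whose ratio is not $2^{2h_1+1}$. The reason is that the scaling factors $a$ and $2a$ give different values of $\mathbf B(1)$.

## 5 Proofs of the main results

We drop the arguments $a2^j$ and $2^j$ from the matrices when $j$ is fixed. For a positive semidefinite $r\times r$ matrix $\mathbf S$, put

$$
\mathbf L_n(\mathbf S)=\mathbf R_n\,a^{\mathbf h+\mathbf I/2}\,\mathbf S\,a^{\mathbf h+\mathbf I/2}\,\mathbf R_n^* .
$$

By (2.2) and (A5),

$$
\mathbf P\mathbf W_X\mathbf P^*=\mathbf Q_n\mathbf L_n(\widehat{\mathbf B}_a)\mathbf Q_n^*,\qquad \mathbf P(\mathbb E\mathbf W_X)\mathbf P^*=\mathbf Q_n\mathbf L_n(\mathbf B_a)\mathbf Q_n^*. \tag{5.1}
$$

### 5.1 Proving Theorem 3.1

The first step removes the noise. It is a form of Weyl's inequality.

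**Lemma 5.1.** *If $p>r$, then $\lambda_{p-r}(\mathbf W)\le\|\mathbf W_Z\|$. For $p\ge r$ and $q=1,\dots,r$,*

$$
\begin{aligned}
\big|\lambda_{p-r+q}(\mathbf W)^{1/2}-\lambda_q\big(\mathbf L_n(\widehat{\mathbf B}_a)\big)^{1/2}\big|&\le\|\mathbf W_Z\|^{1/2},\\
\big|\lambda_{p-r+q}(\mathbb E\mathbf W)^{1/2}-\lambda_q\big(\mathbf L_n(\mathbf B_a)\big)^{1/2}\big|&\le\|\mathbb E\mathbf W_Z\|^{1/2}.
\end{aligned}\tag{5.2}
$$

*Proof.* For a unit vector $\mathbf u$, the number $(\mathbf u^*\mathbf W\mathbf u)^{1/2}$ is the $L^2$ norm of $k\mapsto\mathbf u^*D(a2^j,k)$ under the uniform distribution on $\{1,\dots,n_{a,j}\}$. By (2.1) and the triangle inequality,

$$
\big|(\mathbf u^*\mathbf W\mathbf u)^{1/2}-(\mathbf u^*\mathbf P\mathbf W_X\mathbf P^*\mathbf u)^{1/2}\big|\le(\mathbf u^*\mathbf W_Z\mathbf u)^{1/2}\le\|\mathbf W_Z\|^{1/2}.
$$

Hence, by (F1),

$$
\big|\lambda_\ell(\mathbf W)^{1/2}-\lambda_\ell(\mathbf P\mathbf W_X\mathbf P^*)^{1/2}\big|\le\|\mathbf W_Z\|^{1/2},\qquad \ell=1,\dots,p.
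$$

By (5.1), the eigenvalues of $\mathbf P\mathbf W_X\mathbf P^*$ are $p-r$ zeros followed by those of $\mathbf L_n(\widehat{\mathbf B}_a)$. This proves the claims on $\mathbf W$. For $\mathbb E\mathbf W$, apply the same argument to the $L^2$ norm under the product of the uniform distribution and $\mathbb P$. $\Box$

The second step deals with the different growth rates in $\mathbf L_n$. For symmetric $r\times r$ matrices $\mathbf U,\mathbf V$ whose sum is positive definite, define

$$
\rho_\ell(\mathbf U,\mathbf V)=\lambda_\ell\big((\mathbf U+\mathbf V)^{-1/2}\,\mathbf U\,(\mathbf U+\mathbf V)^{-1/2}\big),\qquad \varphi_\ell=\frac{\rho_\ell}{1-\rho_\ell}\quad\text{where }\rho_\ell<1. \tag{5.3}
$$

Equivalently, $\rho_1\le\dots\le\rho_r$ are the roots $t$ of $\det\big(\mathbf U-t(\mathbf U+\mathbf V)\big)=0$. These functions do not depend on $n$.

Now fix $q$ and set

$$
\mathbf J_n=\operatorname{diag}\big(a^{\min(h_i-h_q,\,0)}\big)_i,\qquad \mathbf K_n=\operatorname{diag}\big(a^{\min(h_q-h_i,\,0)}\big)_i,\qquad \mathbf C_n=\mathbf K_n\mathbf A_n^{-1}\mathbf K_n .
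$$

These matrices are deterministic and depend on $q$ only through $h_q$. With $\mathbf J$ and $\mathbf K$ as in (3.6),

$$
a^{\mathbf h-h_q\mathbf I}=\mathbf K_n^{-1}\mathbf J_n,\qquad \mathbf J_n\to\mathbf J,\qquad \mathbf C_n\to\mathbf C:=\mathbf K\mathbf A^{-1}\mathbf K. \tag{5.4}
$$

**Proposition 5.1.** *Fix $q$ and a positive definite $r\times r$ matrix $\mathbf B$.*

*(i) For every $n$ and every positive semidefinite $\mathbf S$,*

$$
\frac{\lambda_q\big(\mathbf L_n(\mathbf S)\big)}{a^{2h_q+1}}=\varphi_q(\mathbf J_n\mathbf S\mathbf J_n,\mathbf C_n). \tag{5.5}
$$

*(ii) The function $\varphi_q$ is defined, positive and continuous in a neighborhood of $(\mathbf J\mathbf B\mathbf J,\mathbf C)$.*

*(iii) If $\varphi_\ell(\mathbf J\mathbf B\mathbf J,\mathbf C)\ne\varphi_q(\mathbf J\mathbf B\mathbf J,\mathbf C)$ for all $\ell\ne q$ with $h_\ell=h_q$, then $\varphi_q$ is $C^1$ in a neighborhood of that point.*

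We deduce the theorem first and prove the proposition in Section 5.2.

*Proof of Theorem 3.1.* Statement (3.3) follows from Lemma 5.1 and (A2).

By (A3) and (A4), $\widehat{\mathbf B}_a(2^j)\to\mathbf B(2^j)$ in probability. By (5.4) and Proposition 5.1, (i) and (ii),

$$
\frac{\lambda_q\big(\mathbf L_n(\widehat{\mathbf B}_a)\big)}{a^{2h_q+1}}=\varphi_q(\mathbf J_n\widehat{\mathbf B}_a\mathbf J_n,\mathbf C_n)\stackrel{\mathbb P}{\longrightarrow}\varphi_q\big(\mathbf J\mathbf B(2^j)\mathbf J,\mathbf C\big)=:\xi_q(2^j)>0. \tag{5.6}
$$

Divide the first line of (5.2) by $a^{h_q+1/2}$, which tends to infinity. Together with (A2) and (5.6), this gives (3.1).

For (3.2), we change the scaling factor, as ABDW do. By (2.3), the argument just given applies to $\widetilde a=2^ja$ at octave $0$. Thus $\lambda_{p-r+q}(\mathbf W(a2^j))/(2^ja)^{2h_q+1}$ tends in probability to $\varphi_q(\mathbf J\mathbf B(1)\mathbf J,\mathbf C)=\xi_q(1)$. Comparison with (3.1) yields (3.2). $\Box$

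### 5.2 Proving Proposition 5.1

*Proof of (i).* Let $\mathbf M=\mathbf L_n(\mathbf S)/a^{2h_q+1}$ and $\mathbf T=\mathbf K_n\mathbf R_n^{-1}$. By the identity in (5.4),

$$
\mathbf T\mathbf M\mathbf T^*=\mathbf J_n\mathbf S\mathbf J_n,\qquad \mathbf T\mathbf T^*=\mathbf C_n .
$$

Since $\mathbf T$ is invertible, the sum of these two matrices is positive definite, and the numbers $\rho_\ell(\mathbf J_n\mathbf S\mathbf J_n,\mathbf C_n)$ are the roots of $\det\big(\mathbf M-t(\mathbf M+\mathbf I)\big)=0$. The map $x\mapsto x/(1+x)$ is increasing on $[0,\infty)$, so the $q$-th root is $\lambda_q(\mathbf M)/(1+\lambda_q(\mathbf M))$. This is (5.5).

*Proof of (ii).* The matrices $\mathbf U=\mathbf J\mathbf B\mathbf J$ and $\mathbf C=\mathbf K\mathbf A^{-1}\mathbf K$ are positive semidefinite. Since $\mathbf B$ and $\mathbf A^{-1}$ are positive definite, their kernels are the coordinate subspaces

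$$
\ker\mathbf U=\operatorname{span}\{\mathbf e_i:h_i<h_q\},\qquad \ker\mathbf C=\operatorname{span}\{\mathbf e_i:h_i>h_q\}.
$$

These meet only at $\mathbf 0$, so $\mathbf U+\mathbf C$ is positive definite. By (F1) and (F3), every $\rho_\ell$ is therefore defined and continuous near $(\mathbf U,\mathbf C)$.

The two matrices

$$
(\mathbf U+\mathbf C)^{-1/2}\,\mathbf U\,(\mathbf U+\mathbf C)^{-1/2}\quad\text{and}\quad(\mathbf U+\mathbf C)^{-1/2}\,\mathbf C\,(\mathbf U+\mathbf C)^{-1/2}
$$

are positive semidefinite and add up to $\mathbf I$. Hence the first has its spectrum in $[0,1]$. Its eigenvalue $0$ has multiplicity $\dim\ker\mathbf U$, and its eigenvalue $1$ has multiplicity $\dim\ker\mathbf C$. Since both the $\rho_\ell$ and the $h_\ell$ are listed in increasing order,

$$
\rho_\ell(\mathbf U,\mathbf C)\ \begin{cases}=0,&h_\ell<h_q,\\ \in(0,1),&h_\ell=h_q,\\ =1,&h_\ell>h_q.\end{cases} \tag{5.7}
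$$

In particular, $0<\rho_q<1$ near $(\mathbf U,\mathbf C)$, which proves (ii).

*Proof of (iii).* By (5.7) and the hypothesis, $\rho_q(\mathbf U,\mathbf C)$ differs from every other $\rho_\ell(\mathbf U,\mathbf C)$. It is thus a simple eigenvalue of the matrix in (5.3), and the claim follows from (F2) and (F3). $\Box$

Remark 3.1 follows from (5.6) and (5.7) by substituting $\mu=t/(1-t)$ in $\det\big(\mathbf U-t(\mathbf U+\mathbf C)\big)=0$.

### 5.3 Proving Theorem 3.2

The matrices $\mathbf J_n$, $\mathbf C_n$ and $\mathbf B_a$ may converge much more slowly than $n_{a,j}^{-1/2}$. This does no harm, because (5.5) is exact and the random eigenvalue and its centering involve the same $\mathbf J_n$ and $\mathbf C_n$.

*Proof of Theorem 3.2.* Fix $q$ and $j$. Let $\Delta_{n,q,j}$ be the corresponding entry on the left-hand side of (3.5), and let $f=\log\varphi_q$.

Divide both lines of (5.2) by $a^{h_q+1/2}$. The right-hand sides become $O_{\mathbb P}(a^{-h_q-1/2})$. By (5.6) and the same limit with $\mathbf B_a$ in place of $\widehat{\mathbf B}_a$, all four square roots on the left then tend in probability to $\xi_q(2^j)^{1/2}>0$. The logarithm is Lipschitz near that value, so (5.5) gives

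$$
\Delta_{n,q,j}=\sqrt{n_{a,j}}\,\Big[f(\mathbf J_n\widehat{\mathbf B}_a\mathbf J_n,\mathbf C_n)-f(\mathbf J_n\mathbf B_a\mathbf J_n,\mathbf C_n)\Big]+O_{\mathbb P}\Big(\frac{\sqrt{n_{a,j}}}{a^{h_q+1/2}}\Big). \tag{5.8}
$$

The last term is $o_{\mathbb P}(1)$. Indeed, by $h_q\ge h_1>-1/2$ and (A4),

$$
\frac{n_{a,j}}{a^{2h_q+1}}\le\frac{n}{a^{2h_1+2}}\le\frac{n}{a^{h_1+3/2}}\to0 .
$$

By (3.2) and (3.4), $\xi_\ell(2^j)\ne\xi_q(2^j)$ for all $\ell\ne q$ with $h_\ell=h_q$. So, by (5.6) and Proposition 5.1, (ii) and (iii), $f$ is $C^1$ on a ball centered at $(\mathbf J\mathbf B(2^j)\mathbf J,\mathbf C)$. Let $\mathcal D_{q,j}$ be its derivative in the first argument at the center. This is a deterministic linear functional.

Both points at which $f$ is evaluated in (5.8) tend to the center in probability. With probability tending to one, the segment joining them lies in the ball. Along this segment, the derivative of $f$ in its first argument is uniformly within $o_{\mathbb P}(1)$ of $\mathcal D_{q,j}$. Since $\sqrt{n_{a,j}}(\widehat{\mathbf B}_a-\mathbf B_a)=O_{\mathbb P}(1)$ and $\mathbf J_n\to\mathbf J$, the mean value theorem yields

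$$
\Delta_{n,q,j}=\mathcal D_{q,j}\Big[\mathbf J\,\sqrt{n_{a,j}}\big(\widehat{\mathbf B}_a(2^j)-\mathbf B_a(2^j)\big)\,\mathbf J\Big]+o_{\mathbb P}(1).
$$

This holds for each of the finitely many pairs $(q,j)$. By (A3) and Slutsky's lemma, the vector $(\Delta_{n,q,j})_{q,j}$ converges in distribution to a deterministic linear image of the centered Gaussian family $(\mathbf G_j)_j$. This proves (3.5). $\Box$

## 6 Conclusion and open problems

Both limit theorems of ABDW follow from the inequality (5.2) and the identity (5.5). The inequality is the only place where the noise and the dimension $p$ enter. The identity turns a problem with several rates of divergence into a regular perturbation problem in dimension $r$.

Two questions raised by ABDW are not settled here. (i) Without (3.4), $\rho_q$ can be a multiple eigenvalue at the limit. One then expects the fluctuations to depend on how its splitting at finite $n$ compares with $n_{a,j}^{-1/2}$, which (A1–A5) do not specify. (ii) When $r\to\infty$, relations (5.2) and (5.5) remain valid, but the continuity argument would have to be replaced by bounds that are uniform in $r$.
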